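# The Price of Coordinates in Sparse Einsum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse tensor formats can reduce the flop count of an einsum expression exponentially. A flop count, however, does not charge for finding the entries that are multiplied. We determine this overhead in the worst case, when each of the $n$ input tensors is stored separately in an arbitrary format and conversion to the format is free. The *work* $W$ of a pairwise contraction order is its number of nonzero multiplications, plus $n$, plus the number of nonzeros in the smaller operand of each step that combines two inputs. We construct expressions with inputs of order $\Theta(n)$ that need only $n-1$ flops and work $2n$, but on which every randomized algorithm must read $\Omega(n^{3/2})$ bits, whatever the format. Conversely, we give a randomized format of linear size that executes every pairwise order in time $\tilde O(\sqrt n\,W)$, plus the time for writing the output. The optimal worst-case overhead is therefore $\sqrt n$, up to logarithmic factors. The lower bound extends to $\Omega(n\sqrt W)$ for $W$ up to $\Theta(n^2)$. Throughout this range it is tight up to logarithmic factors if format size and computation are unrestricted.

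## 1 Introduction

Einsum expressions with many input tensors arise in model counting, probabilistic inference, and quantum circuit simulation. Staudt et al. [15] observed that their intermediate tensors can become extremely sparse. They proved that coordinate lists can need exponentially fewer flops than multidimensional arrays, and they switch between the two formats at run time. They also report that existing sparse libraries run into index limitations on large expressions. The underlying difficulty is that each nonzero of an intermediate tensor has one coordinate per axis, and there can be $\Theta(n)$ axes even if all $n$ inputs have bounded order. How much of this cost could a better format remove?

Many formats are in use, including compressed, hashed, and linearized coordinates [4, 6]. For two tensors, hashing makes the length of the coordinates irrelevant to matching their nonzeros; see [7] for a sharp form of this fact. For $n$ tensors, one can represent an intermediate nonzero by pointers to input nonzeros and add up their hash values, but this takes up to $n$ operations per nonzero. The closest lower bounds we know concern other resources, namely cache traffic in sparse matrix multiplication [5, 11] and the size of tensor-based proofs [2]. They do not separate the flop count from the cost of locating the operands.

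Here, we show that the best possible worst-case overhead is $\sqrt n$, up to logarithmic factors. The lower bound (Theorem 1) is unconditional. It holds for all formats that encode the inputs separately and for all algorithms, including those that switch formats, change the contraction order, or do not contract at all. It uses inputs of high order. The upper bound (Theorem 2) holds for all expressions and all pairwise orders. It guesses the matching nonzeros for several future contractions at once and corrects the guesses together. A variant of this algorithm shows that our lower bound on memory accesses is essentially optimal over its whole parameter range (Theorem 3).

We use several known ideas. Charging a random subset of the inputs its share of the communication is related to symmetrization [12], and averaging entropy differences along a random chain is familiar from correlation rounding [13]. Lower bounds for players who share input bits along the edges of a graph appear, for other problems, in [1]. The algorithms use fingerprints [9], binary search for a first difference [10], ropes [3], semijoin reduction [16], and the smaller-half argument [8].

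## 2 Einsum expressions and the cost of a format

In this section, we define the work of a contraction order and the class of formats that we consider. Logarithms are to base two.

### 2.1 Work of a contraction order

Consider $\text{einsum}(I_1,\dots,I_n\to O;\ T_1,\dots,T_n)$ with $n\ge2$. We assume that no index is repeated within a string and that each index occurs in at least two of the strings $I_1,\dots,I_n,O$. Both conditions can be established by simplifying each input on its own.

A pairwise contraction order is a binary tree whose leaves are the inputs. We call its inner nodes *steps*. For a node $v$, let $L_v$ be the set of leaves below it. The tensor at $v$ is the product of these inputs, summed over all indices that occur neither outside $L_v$ nor in $O$. We identify $v$ with its tensor and write $\text{nnz}(v)$ for its number of nonzeros.

A *product* at a step $v$ is a pair of nonzeros of the two children that agree on their common axes. Let $\text{mult}(v)\ge\text{nnz}(v)$ be the number of products. Coordinate lists need between $\text{mult}(v)$ and $2\,\text{mult}(v)$ flops for the step. The *work* of the order is

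$$W=n+\sum_{v}\text{mult}(v)+\sum_{\text{sibling leaves }u,u'}\min\{\text{nnz}(u),\text{nnz}(u')\}.$$

The last term removes a known obstacle. Computing the inner product of two vectors with $s$ nonzeros requires reading $\Omega(s)$ bits even if there is at most one product, by the lower bound for set disjointness [14]. If the inputs are absorbed one at a time, this term is at most $\text{nnz}(T_1)$.

### 2.2 Tensor formats

A *format* encodes each input tensor as a bit string. The encoding of $T_i$ may depend on the index strings, the axis sizes, the contraction order, and a shared random string, but not on the entries of other inputs. Some such restriction is necessary, since a joint encoding could store the result. An evaluation algorithm knows everything except the entries, and it reads the encodings adaptively. On every input, it must return the correct output tensor with probability at least $2/3$.

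Let $N$ be the total size of the index strings and input coordinate lists, and let $Z$ be the size of the output coordinate list. For upper bounds, we use a word RAM with words of $\Theta(\log(N+W))$ bits. Coordinates and input values fit into words, and arithmetic on values is exact and has unit cost, as in a flop count. The notation $\tilde O$ hides factors polylogarithmic in $N+W$.

## 3 A lower bound for all formats

In this section, we construct expressions in which half of the inputs know the rows of a matrix, while the other half know the columns of an almost identical matrix. Locating the differences takes few flops but many memory accesses.

### 3.1 Row-column expressions

Let $m,d\ge1$, $k=md$, and $n=2k$. Partition $[k]$ into groups $P_1,\dots,P_m$ of size $d$. The expression $\text{RC}_{m,d}$ has an axis $e$ of size $m$ and binary axes $x_{ij}$ and $z_j$ for $i,j\in[k]$. Its inputs are the row tensors $R_i(e,x_{i1},\dots,x_{ik})$ and the column tensors $C_j(e,x_{1j},\dots,x_{kj},z_j)$. Its output axes are $e,z_1,\dots,z_k$.

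The entries are defined by matrices $X,Y\in\{0,1\}^{k\times k}$. Let $s_{ej}$ be the number of rows in $P_e$ at which the $j$-th columns of $X$ and $Y$ differ. We only use pairs with all $s_{ej}\in\{0,1\}$. Let $X^e$ and $Y^e$ be obtained by setting all rows outside $P_e$ to zero. For each $e\in[m]$:

- $R_i$ has value $1$ at $(e,\text{row $i$ of }X^e)$.
- $C_j$ has value $1$ at $(e,\text{column $j$ of }Y^e,0)$.
- $C_j$ has value $1$ at $(e,y,1)$ for each of the $d$ vectors $y$ obtained from that column by flipping one bit in $P_e$.

All other entries are zero.

**Lemma 1.** *Absorbing the inputs in the order $R_1,\dots,R_k,C_1,\dots,C_k$ takes $(n-1)m$ flops and work $W=n(m+1)$. Every intermediate tensor has $m$ nonzeros, and the output determines $s$.*

*Proof.* Each row tensor has one nonzero for each value of $e$, and $e$ is the only axis that row tensors share. Their combination has its nonzeros at $(e,X^e)$. For each $e$ and $j$, exactly one nonzero of $C_j$ matches $e$ and column $j$ of $X^e$, and it has $z_j=s_{ej}$. Thus every step has $m$ products. They have distinct values of $e$, so no addition occurs. The output has its nonzeros at $(e,s_{e1},\dots,s_{ek})$. $\square$

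### 3.2 Hiding rows

Choose $X$, $s\in\{0,1\}^{m\times k}$, and positions $r_{ej}\in P_e$ uniformly and independently. Let $\Delta$ have ones exactly at the cells $(r_{ej},j)$ with $s_{ej}=1$, and let $Y=X\oplus\Delta$.

Consider a format and an algorithm that reads at most $c$ bits. Fix their randomness so that the error probability under this distribution is at most $1/3$. The algorithm is now a binary decision tree of depth at most $c$. Each query is a function of one row of $X$ or of one column of $Y$. Let $\tau$ be the leaf that is reached.

For $S\subseteq[k]$, replace the bits of column $j$ of $Y$ in the positions $S$ by fresh random bits. Let $f_j(S)$ be the probability that the resulting column is consistent with all answers of $C_j$ on the path to $\tau$. This is a positive number determined by $X$, $\Delta$, and $S$. Since a fresh bit equals the original one with probability $1/2$,

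$$f_j(S\cup\{i\})\ge f_j(S)/2. \tag{1}$$

For the analysis, we hide a growing set of rows. For $t\ge1$ and $e\in[m]$, choose $i_{te}\in P_e$ uniformly and independently of everything else. For $t\ge 0$, let $A_t=\{i_{t'e}:t'\le t,\ e\in[m]\}$. Let $V_t$ consist of $A_t$ and the rows of $X$ outside $A_t$. With $\mathrm H$ denoting Shannon entropy, put

$$\eta_t=\mathrm H(\tau\mid\Delta,V_t).$$

The tree has at most $2^c$ leaves, so $0\le\eta_t\le c$.

**Lemma 2.** *Let $S_1,\dots,S_k\subseteq A_t$ be determined by $\Delta$ and the indices $i_{t'e}$ with $t'\le t$. Then $\mathbb E\big[-\sum_j\log f_j(S_j)\big]\le\eta_t$.*

*Proof.* Let $U$ consist of $\Delta$, these indices, and all bits $Y_{ij}$ with $i\notin S_j$. The matrix $Y$ is uniform and independent of $\Delta$ and the indices. Given $U$, its remaining bits are therefore uniform and independent. A leaf can only be reached if all columns are consistent with it, so $\Pr[\tau\mid U]\le\prod_jf_j(S_j)$. The expectation is thus at most $\mathrm H(\tau\mid U)$. This is at most $\eta_t$, because $U$ determines $\Delta$ and $V_t$. $\square$

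**Lemma 3.** *For every $t\ge0$,*

$$\mathrm I(s;\tau\mid r,V_t)\le\frac{mk}2+\frac{ct}{d}+\eta_{t+1}-\eta_t .$$

*Proof.* The pair $(s,r)$ amounts to $\Delta$ together with the unused positions, that is, the $r_{ej}$ with $s_{ej}=0$. Given $\Delta$, the unused positions are independent of $X$ and $A_t$. Hence $\mathrm H(\tau\mid s,r,V_t)=\eta_t$. It remains to bound $\mathrm H(\tau\mid r,V_t)$.

**Simulation.** Let $S_j=A_t\cup\{r_{ej}:e\in[m]\}$. Given only $r$ and $V_t$, run the decision tree as follows. Answer queries to rows in $A_t$ by independent coin flips, and answer queries to other rows truthfully. Answer the queries to column $j$ from a vector that agrees with column $j$ of $X$ outside $S_j$ and is uniform on $S_j$, chosen independently for each $j$. Let $Q$ be the resulting distribution on leaves.

The $j$-th columns of $X$ and $Y$ agree outside $S_j$. For the true leaf $\tau$, we therefore have

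$$Q(\tau)=2^{-c_t}\prod_jf_j(S_j),$$

where $c_t$ counts the queries to rows in $A_t$ on the path to $\tau$. The set $A_t$ is independent of $\tau$ and contains each row with probability at most $t/d$. Thus $\mathbb E[c_t]\le ct/d$. By Gibbs' inequality,

$$\mathrm H(\tau\mid r,V_t)\le\mathbb E[-\log Q(\tau)]\le\frac{ct}d+\sum_j\mathbb E[-\log f_j(S_j)]. \tag{2}$$

**Used positions.** Let $S'_j=A_t\cup\{r_{ej}:s_{ej}=0\}$. By (1),

$$-\log f_j(S_j)\le\sum_es_{ej}-\log f_j(S'_j).$$

Summed over $j$, the first term on the right has expectation $mk/2$.

**Unused positions.** Fix $j$ and condition on $X$, $\Delta$, and $A_t$. This fixes $s$ and the function $f_j$. The unused positions $r_{ej}$ are still independent and uniform in their groups, as are the indices $i_{t+1,e}$. So $\mathbb E[-\log f_j(S'_j)]$ does not change if we replace $S'_j$ by

$$S''_j=A_t\cup\{i_{t+1,e}:s_{ej}=0\}\subseteq A_{t+1}.$$

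By Lemma 2, these expectations sum to at most $\eta_{t+1}$. Substituting into (2) proves the lemma. $\square$

Lemmas 1 and 3 combine into the lower bound.

**Theorem 1.** *Let $n=2md\ge24$. For every format that encodes the inputs separately, every randomized algorithm for $\text{RC}_{m,d}$ reads at least $n\sqrt W/72$ bits in the worst case, on inputs that have a contraction order with work $W=n(m+1)$. In particular, for $m=1$, the expression needs $n-1$ flops but $\Omega(n^{3/2})$ bit accesses.*

*Proof.* By Lemma 1 and Fano's inequality, $\mathrm H(s\mid\tau)\le1+mk/3$. Since $s$ is independent of $(r,V_t)$, we get $\mathrm I(s;\tau\mid r,V_t)\ge2mk/3-1$. Lemma 3 gives

$$\frac{mk}6-1\le\frac{ct}d+\eta_{t+1}-\eta_t.$$

Average over $t=0,\dots,h-1$ with $h=\lceil\sqrt d\,\rceil$. The differences telescope, so

$$\frac{mk}6-1\le\frac{c(h-1)}{2d}+\frac ch\le\frac{3c}{2\sqrt d}.$$

As $mk\ge12$, it follows that $c\ge mk\sqrt d/18=k\sqrt{mk}/18$. Finally, $k=n/2$ and $W\le4mk$. $\square$

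As $m$ ranges from $1$ to $k$, the work ranges from $\Theta(n)$ to $\Theta(n^2)$. The output size is always $O(W)$.

## 4 Matching upper bounds

We first describe a format whose intermediate tensors store no explicit coordinates, and we bound its running time. We then modify the algorithm to minimize memory accesses. Both versions use an integer parameter $1\le b\le n$.

### 4.1 Links and batches

Arrange the tree so that each left child has at least as many leaves as its sibling, and number the leaves from left to right. Every $L_v$ is then an interval. Give the output string the position $n+1$.

**Links.** For any two consecutive positions $\ell<\ell'$ at which an index $x$ occurs, introduce a *link* $(\ell,\ell',x)$. Links are ordered lexicographically. A link is *open* at $v$ if exactly one of its ends lies in $L_v$. The axes of $v$ are those of its open links. The common axes of two siblings are those of the links between their intervals.

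Fix a prime $p$ larger than all axis sizes, and choose independent uniform coefficients $\rho_\lambda\in\mathbb F_p$ for the links. The *fingerprint* of an assignment $a$ on a set $\Lambda$ of links is $\sum_{\lambda\in\Lambda}\rho_\lambda a(\lambda)$. Two different assignments on $\Lambda$ have the same fingerprint with probability $1/p$. The *key* of a nonzero is its fingerprint on the links to the sibling of its tensor. We first assume that no fingerprints collide, and we bound the error at the end.

**Batches.** A node is *large* if it has more than $b$ leaves, and *small* otherwise. A step is a *local step* if both children are small, a *branching step* if both are large, and a *chain step* if only the left child is large.

The chain steps form paths through left children. Cut each path from the bottom into *segments*, closing a segment as soon as its right children have at least $b$ leaves in total. These children then have fewer than $2b$ leaves.

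Within a segment, call the steps $u_1,u_2,\dots$ from bottom to top, and call their right children $w_1,w_2,\dots$. Let $u_0$ be the left child of $u_1$. Let $\Lambda_j$ be the set of links between $L_{u_0}$ and $L_{w_j}$. For $a=0,1,\dots$, the steps $u_j$ with $2^a\le j<2^{a+1}$ form a *batch*. The *interval of the batch* is the union of its sets $L_{w_j}$.

**Lemma 4.** *There are at most $n/b$ branching steps and $\tilde O(n/b)$ batches.*

*Proof.* The large nodes form a subtree, whose bottom nodes have disjoint sets of more than $b$ leaves. So there are at most $n/b$ bottom nodes and at most $n/b$ branching steps. Each path of chain steps starts directly above one of these nodes. The right children of chain steps have disjoint leaf sets. Hence at most $n/b$ segments reach $b$ leaves, and there are at most $3n/b$ segments in total. Each has at most $1+\log b$ batches. $\square$

We *mark* the interval of each batch and the intervals of both children of each branching step.

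### 4.2 The format

**Input tensors.** For each nonzero of $T_\ell$, we store its value, its coordinates, and the prefix sums of its fingerprint over the ordered links at $\ell$. We also store the nonzeros sorted by key. If $T_\ell$ is a child $w_j$ in a segment, we additionally store them sorted lexicographically by their values on $\Lambda_j$. The encoding has size linear in the coordinate list and can be computed in near-linear time.

**Intermediate tensors.** For each nonzero of $v$, we store its value, its fingerprint on the open links, and a *witness*. A witness is a tuple of input nonzeros, one for each leaf in $L_v$, that agree with each other and with the coordinates of the nonzero.

The witness is kept in a persistent balanced tree. A node of this tree that covers an interval $I$ stores, for each marked interval $J$, the fingerprint on the links between $I\setminus J$ and $J$. This number is the sum of the corresponding numbers at its children. Concatenating two witnesses creates $O(\log n)$ nodes and thus takes time $\tilde O(n/b)$. The one-node witness of an input nonzero is created within the same time bound when it is used.

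Any coordinate can be read from a witness in time $\tilde O(1)$. We also need two operations on fingerprints.

- **(F1)** For disjoint intervals $I\subseteq L_v$ and $J$, the fingerprint on the links between $I$ and $J$ takes time $\tilde O(|I|)$. Each leaf contributes a difference of two prefix sums. The same bound holds if only the links up to a given link $\lambda$ are included.
- **(F2)** For a marked interval $J$ disjoint from $L_v$, the fingerprint on the links between $L_v$ and $J$ is stored at the root. If $J$ lies to the right of $L_v$, its restriction to the links up to $\lambda=(\ell,\ell',x)$ takes time $\tilde O(1)$. The leaves before $\ell$ are covered by $O(\log n)$ tree nodes, and leaf $\ell$ is handled by (F1).

**Contracting by keys.** Suppose that the keys of both operands of a step are known. We go through the left operand, or through the smaller operand if both are inputs, and look up each key in the other operand. If that operand is intermediate, we first sort it by key.

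The open-link fingerprint of a product is the sum of those of its two factors, minus twice their common key. We group the products by this fingerprint, add the values in each group, and drop zero sums. Each remaining group receives the concatenated witness of one of its products. Over all steps, this takes time $\tilde O(Wn/b)$.

### 4.3 Computing the keys

At a local step, (F1) gives each key in time $\tilde O(b)$. At a branching step, the keys are stored. At a chain step $u_j$, (F1) gives the keys of $w_j$ in time $\tilde O(b)$ each. It remains to compute the keys of $u_{j-1}$.

Each nonzero in a segment remembers its *origin*, the nonzero of $u_0$ whose witness it extends. The key of a nonzero of $u_{j-1}$ is the sum of two parts. One comes from the fewer than $2b$ leaves of $w_1,\dots,w_{j-1}$ and is given by (F1). The other is the fingerprint of the origin on $\Lambda_j$, which may involve almost all $n$ inputs. We obtain it indirectly, by finding a nonzero of $w_j$ with the same values on $\Lambda_j$ and applying (F1) to that nonzero.

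**Lemma 5.** *Consider a batch of $q$ steps and a nonzero $y$ of $u_0$. Suppose that the nonzeros of each $w_j$ in the batch are sorted by their values on $\Lambda_j$. In time $\tilde O(qb)$, we can either find, for every $j$ in the batch, a nonzero of $w_j$ that agrees with $y$ on $\Lambda_j$, or establish that for some $j$ there is none.*

*Proof.* We run $q$ binary searches together. For each $j$, keep a range of the sorted list that contains all nonzeros agreeing with $y$. If a range is empty, stop. Otherwise, let $c_j$ be its middle element.

The $c_j$ define an assignment on the disjoint union $\Lambda$ of the sets $\Lambda_j$. This union consists of the links between $L_{u_0}$ and the marked interval of the batch. For any prefix of $\Lambda$, (F2) gives the fingerprint of $y$ in time $\tilde O(1)$. By (F1), the fingerprint of the $c_j$ on that prefix takes total time $\tilde O(b)$.

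If the fingerprints on all of $\Lambda$ agree, we are done. Otherwise, binary search over prefixes finds the first link at which the assignments differ. It belongs to some $\Lambda_j$ and is the first difference between $y$ and $c_j$ on $\Lambda_j$. Reading the two values decides their lexicographic order, so we can discard $c_j$ and one half of its range. There are $\tilde O(q)$ such rounds, each taking time $\tilde O(b)$. $\square$

Inputs are already sorted as required. Sorting an intermediate tensor $w_j$ takes time $\tilde O(b\cdot\text{nnz}(w_j))$, because two of its nonzeros can be compared by the same search over prefixes, using (F1).

Before each batch, we evaluate its right children and apply Lemma 5 once to each origin that occurs in the current left operand. If the search fails, we discard all nonzeros with that origin. Then we execute the steps of the batch.

**Lemma 6.** *Discarding does not change the tensor at the end of a batch and creates no additional products. If a batch has $q$ steps and starts with $D$ distinct origins, then the sum of $qD$ over all batches is $\tilde O(W)$.*

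*Proof.* Let $\chi_j$ indicate that the values on $\Lambda_j$ occur in a nonzero of $w_j$. Discarding multiplies the left operand by all $\chi_j$ of the batch. The links in $\Lambda_j$ stay open until step $u_j$, and multiplying $w_j$ by $\chi_j$ does not change it. By induction, after step $u_j$ we hold the true tensor multiplied by the $\chi_{j'}$ of the later steps in the batch. This proves the first claim.

A nonzero inherits its origin from a nonzero of the left operand. If $D$ origins occur at the start of batch $a$, each of $u_0,\dots,u_{2^a-1}$ therefore has at least $D$ nonzeros. Hence

$$qD\le2^aD\le\sum_{j<2^a}\text{mult}(u_j).$$

Here $u_0$ is a step, because it is large. Each node is a left operand in at most one segment, and a segment has $O(\log n)$ batches. $\square$

We collect these bounds in the following theorem.

**Theorem 2.** *For every einsum expression with $n$ inputs and every pairwise contraction order, there is a randomized format of size $O(N)$, computable in time $\tilde O(N)$, from which the expression is evaluated in time $\tilde O(\sqrt n\,W+Z)$ with probability at least $1-1/(N+W)$.*

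*Proof.* Contracting by keys takes time $\tilde O(Wn/b)$. By Lemmas 5 and 6, sorting, searching, and computing keys take time $\tilde O(Wb)$. Choose $b=\lceil\sqrt n\,\rceil$. The output coordinates are read from the witnesses.

In an error-free run, we only compare fingerprints of restrictions of true nonzeros, true products, and the tuples $(c_j)$ of Lemma 5. The values of these tuples depend only on $y$ and the tensors $w_j$, and not on the choice of witnesses. All compared assignments thus belong to a collection of $(N+W)^{O(1)}$ pairs that is fixed by the input. For a sufficiently large prime $p$ of $O(1)$ words, a union bound gives the stated probability. $\square$

Theorem 1 with $m=1$ shows that the factor $\sqrt n$ cannot be replaced by $n^{1/2-\varepsilon}$ for any $\varepsilon>0$.

### 4.4 Minimizing memory accesses

We now count only accesses to the encodings, and we allow encodings of arbitrary size. The algorithm can then ask an input any question with a one-word answer, and the question may include everything learned so far. Witnesses are remembered for free, and (F1) costs $O(|I|)$ accesses. We no longer maintain the fingerprints for marked intervals or open links.

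**Refinement.** Given a partition of $M$ witnesses, we can refine it by the values on any set of links at one leaf. For each class that splits, the leaf reports the members outside a largest part, together with labels of their parts. A witness is reported only when the size of its class at least halves. Therefore, $t$ successive refinements cost $\tilde O(t+M)$ accesses.

Let $I$ and $J$ be disjoint intervals, where $J$ is partitioned by the intervals of already evaluated nodes $w_j$. A *task* consists of a witness $y$ on $I$ and a node $w_j$. It asks for the nonzeros of $w_j$ that agree with $y$ on the links between $I$ and $L_{w_j}$. If $w_j$ is an input, one such nonzero suffices.

**Lemma 7.** *Cut $I$ and $J$ into blocks of at most $b$ leaves. Let $g$ be the number of pairs of a block of $I$ and a block of $J$. Let $M$ be the total number of nonzeros in the intermediate tensors among the $w_j$. With high probability, $K$ tasks can be solved with $\tilde O(b(g+K+M))$ accesses.*

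*Proof.* Process the links one block pair at a time. Keep the nonzeros of each $w_j$ partitioned by their values on the processed links. Each task has either failed or is attached to the class that agrees with its witness.

For the next block pair, refine the classes. This takes at most $b$ refinements, for a total of $\tilde O(bg+M)$ accesses. Each active task guesses that it belongs to the largest part of its class, with ties broken by a fixed rule.

Any set of guesses can be tested at once. Take a fingerprint of the differences between the witnesses and the guesses, with a fresh coefficient for each pair of a task and a link. It is a sum of contributions from at most $2b$ inputs. Binary search thus finds all wrong guesses with $O(b)$ accesses per block pair and $\tilde O(b)$ per wrong guess.

After a wrong guess, compute the fingerprint of $y$ on the task's links in this block pair, and compare it with those of the other parts of the class. Each fingerprint costs $O(b)$ accesses. We compute that of a part only once, and all splits together create at most $2M$ parts. The task either fails or moves to a part of at most half the size. So each task guesses wrongly $\tilde O(1)$ times.

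If $w_j$ is an input, its classes are never communicated. The classes and guesses are functions of this input and of the fingerprints computed at earlier wrong guesses. We can therefore ask the input directly for its contribution to a test, for whether a task has failed, and finally for a member of the task's class. $\square$

**Theorem 3.** *If format size and computation are unrestricted, every einsum expression with $n$ inputs and a given pairwise contraction order of work $W$ can be evaluated with $\tilde O(W+n\sqrt W+Z)$ accesses, with high probability.*

*Proof.* We follow the previous algorithm and replace every use of the fingerprints that are no longer maintained.

**Matching.** For a batch, we replace Lemma 5 by Lemma 7, with $K=qD$ and $g=O(n/b)$. At a branching step with children $u,u'$, we create one task for each nonzero of $u$. The answers give all products, and $g\le4|L_u||L_{u'}|/b^2$. Each pair of leaves is separated at exactly one step, so $\sum|L_u||L_{u'}|\le n^2$. By Lemmas 4 and 6, matching costs $\tilde O(n^2/b+bW)$ accesses in total.

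**Grouping.** At a local step, (F1) gives the open-link fingerprint of a product with $O(b)$ accesses. At a branching step $v$, we group the products by refinement over $L_v$, with $\tilde O(n+\text{mult}(v))$ accesses. At a chain step $u_j$, there are three kinds of open links:

1. Links with an end in $L_{w_1}\cup\dots\cup L_{w_j}$. Their fingerprint costs $O(b)$ accesses per product.
2. Links in $\Lambda_{j'}$ for a later step of the batch. Their fingerprints are known for each origin from the search.
3. Open links of $u_0$ that remain open after the batch. We partition the origins by these links once per batch, with $\tilde O(n+D)$ accesses.

Two products are grouped if they agree on all three kinds. Grouping therefore also costs $\tilde O(n^2/b+bW)$ accesses. Reading the input values and output coordinates costs $O(W+Z)$.

The choice $b=\lceil n/\sqrt W\,\rceil$ gives the bound. If $W$ is unknown, we double an estimate of it, aborting the contraction whenever it exceeds the corresponding budget. The encodings can contain the data for all values of $b$. $\square$

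## 5 Limitations

First, the lower bound concerns evaluation after the inputs have been converted. The hard inputs have order $\Theta(n)$ and $\Theta(n^2)$ nonzeros in total, so the bound exceeds their work but not their size. For inputs of bounded order, Theorem 2 still reduces the worst-case overhead of coordinate lists from $n$ to $\tilde O(\sqrt n)$, but we do not prove that this is optimal. We also prove no bound for expressions whose output is a single machine word.

Second, the time bound is shown to be tight only for $W=\Theta(n)$. For larger $W$, a gap remains between $W+n\sqrt W$ and $\sqrt n\,W$. By Theorem 3, counting accesses to unrestricted formats cannot close it.

Finally, the new format is randomized and depends on the contraction order. We have not implemented it, and explicit coordinates are likely to be faster when they fit into a few machine words.

## 6 Conclusions

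Dynamic sparsity can make the arithmetic of an einsum expression very cheap, but the matching nonzeros still have to be found. When the inputs are stored separately, no format reduces the worst-case cost of this search below about $\sqrt n$ per unit of work, and a format of linear size attains that cost up to logarithmic factors. Explicit coordinates are therefore asymptotically suboptimal, while running time proportional to the work is impossible in general.
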